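# Multiplying unitary random matrices: microscopic universality and the Pearcey process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a product of $M$ independent, conjugation invariant $N\times N$ unitary matrices whose generators are traceless, tend to zero uniformly in norm, and have a positive finite limiting total variance. Let $M,N\to\infty$ at any relative rate. We prove that the local eigenvalue statistics are those of the sine process in the bulk, the Airy process at regular edges and the Pearcey process at regular cusps. If the steps are small on the microscopic time scale, the convergence holds jointly at several times. For identically distributed generators with bounded, concentrated spectrum we find the finite-$M$ corrections to the critical point. The second moment alone determines the statistics at $\theta=\pi$ if $M\gg N^{3/2}$, or if $M\gg N^{1/2}$ and the third moment vanishes. Both thresholds are sharp.

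## 1 Introduction

Universality in random matrix theory occurs on two levels. On the macroscopic level the eigenvalue density remembers only a few parameters of the model. On the level of the eigenvalue spacing even these are forgotten, and the correlations depend only on the symmetry and on the local shape of the density.

Janik and Wieczorek [1] found universality of the first kind for the product of $M$ matrices $e^{i\sqrt{t/M}H_m}$, with $N\to\infty$ taken before $M\to\infty$. The density depends only on the second moment of $H$. If that moment is $1$, the gap in the spectrum closes at $t=4$ with a cube root singularity. From this they predicted a critical regime with spacing $N^{-3/4}$, and they left the microscopic properties open. The aim of this paper is to determine these properties, without prescribing the order of the limits.

The density in [1] is that of unitary Brownian motion at large $N$ [2, 3]. Its universality has been proved for general arrays of free unitaries [4], including convergence of densities [5]. For Brownian motion itself one knows a determinantal formula [6], convergence of the edge [7], and the nearly optimal rigidity estimates of Adhikari and Landon [8], who pose the problem of sine, Tracy–Widom and Pearcey statistics. The Pearcey integral was found in the average characteristic polynomial in [9], and the Pearcey process for Brownian bridges on the circle in [10]. For sums of a fixed number of invariant Hermitian matrices, bulk and edge universality were proved in [11] and [12, 13].

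We treat products of general small invariant steps, for which no determinantal formula is available, and we follow their spectrum in time. Brownian motion is covered by the same proof.

The closest method is that of Ahn [12], from which we take the continuation of characters by ratios of Cauchy-type determinants ("supersymmetric lifts") and their representation by double integrals. The main new ingredient is a factorization of these lifts with an error proportional to the variance of the step, uniformly in $N$. It can therefore be multiplied over any number of steps. The final steepest descent follows the pattern developed for Gaussian matrices with an external source [14, 15].

## 2 The multiplicative random walk

Write $\operatorname{tr}=N^{-1}\operatorname{Tr}$. For each $N$ let $A$ be a deterministic unitary matrix whose eigenangles $\alpha_1,\dots,\alpha_N$ have empirical law $\mu_N$. Let $X_1,X_2,\dots$ be finitely many deterministic traceless Hermitian matrices, and let $Q_m$ be independent Haar unitaries. We consider the eigenangles $\theta_a(m)$ of
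$$U(m)=AU_1\cdots U_m,\qquad U_m=Q_me^{iX_m}Q_m^* .\tag{1}$$
Put $\tau_m=\operatorname{tr}X_m^2$, $t_m=\tau_1+\dots+\tau_m$ and $\delta=\max_m\|X_m\|$. For an index $M=M_N$ we assume, as $N\to\infty$,
$$\delta\to0,\qquad t_M\to t\in(0,\infty),\qquad \mu_N\to\mu\ \text{ weakly}.\tag{2}$$
Conditionally on the spectra of the generators, the model of [1] is (1) with $A=1$, up to a scalar phase.

The limiting density is described by
$$G(w)=\frac12\int\cot\frac{w-\alpha}{2}\,d\mu(\alpha),\qquad \Theta(w)=w+tG(w).$$
We use the following facts from [16, Propositions 2.3 and 3.7, Lemma 3.1, Theorems 3.2 and 3.8], stated there in the variable $e^{iw}$. They are immediate when $\mu$ is uniform.

- There is a continuous $2\pi$-periodic function $\mathbb R\to[0,\infty)$ such that, in the upper half plane, $\operatorname{Im}\Theta$ is positive above its graph and negative below it.
- $\Theta$ maps the region above the graph conformally onto the upper half plane. The inverse $\omega$ extends to a homeomorphism of the closures and commutes with translation by $2\pi$. It is analytic at real points where $\operatorname{Im}\omega>0$.
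- The density is $\varrho(\theta)=\operatorname{Im}\omega(\theta)/\pi t$.

To locate an edge or a cusp microscopically we need a finite-$M$ version of $\Theta$. Let $X$ be traceless with $\|X\|\le\delta$ and $\operatorname{tr}X^2=\tau$. Put $Z=2\tan(X/2)$ and $\beta(y)=\operatorname{tr}\,Z(1-yZ)^{-1}$. Define $R_X$ by
$$u=y+(y^2+\tfrac14)\beta(y),\qquad R_X(u)=2\arctan\frac{\beta(y)}{2+2y\beta(y)}.\tag{3}$$
For $\delta(1+|y|)$ small, $\beta(y)=\tau y+O(\tau\delta(1+|y|)^2)$. By Rouché's theorem the first equation has a unique solution $|y|<2r$ whenever $|u|\le r$ and $1\le r\le c/\delta$. After decreasing $c$, we have for $|u|\le c/\delta$
$$R_X(u)=\tau u+O\big(\tau\delta(1+|u|)^2\big),\qquad R_X'(u)=\tau+O\big(\tau\delta(1+|u|)\big).\tag{4}$$
With $y=\frac12\cot\frac w2$, the addition formula for the cotangent turns (3) into
$$u=\tfrac12\operatorname{tr}\cot\frac{w-X}{2}=\tfrac12\cot\frac{w-R_X(u)}2.\tag{5}$$
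Thus $\exp(-iR_X(iz+i/2))$ is the $S$-transform of $e^{iX}$. Let $G_N$ be $G$ with $\mu_N$ in place of $\mu$, and set
$$W_X(u)=\int_0^uR_X,\qquad \mathcal W_m=\sum_{j\le m}W_{X_j},\qquad \Theta_m(w)=w+\mathcal W_m'(G_N(w)).$$

Fix $\theta_0$ and put $w_0=\omega(\theta_0)$, $u_0=(\theta_0-w_0)/t$. A real $w_0$ is *regular* if some fixed neighbourhood of it contains no $\alpha_a$ modulo $2\pi$ for large $N$. In each of three cases we define a scale $\kappa$, centres $\vartheta_m$ and a time origin $t_*$.

- **Bulk:** $\operatorname{Im}w_0>0$. Take $\kappa=1$, $t_*=t_M$ and $\vartheta_m=\vartheta$, where $\vartheta=\vartheta(N)$ is any sequence tending to $\theta_0$.
- **Regular edge:** $w_0$ is regular, $\Theta'(w_0)=0$ and $\Theta''(w_0)>0$. Let $w_N$ be the zero of $\Theta_M'$ near $w_0$. Take $\kappa=(Nt^2\Theta''(w_0)/2)^{1/3}$, $t_*=t_M$ and $\vartheta_m=\Theta_m(w_N)$. Left edges reduce to this case by complex conjugation.
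- **Regular cusp:** $w_0$ is regular and $\Theta'(w_0)=\Theta''(w_0)=0$. Here $\Theta'''(w_0)<0$ automatically. Let $w_N$ be the zero of $\Theta_M''$ near $w_0$, and assume that $M$ is in the critical window, that is, $\Theta_M'(w_N)=O(N^{-1/2})$. Take $\kappa=(Nt^3|\Theta'''(w_0)|/6)^{1/4}$, $t_*=t_M+t\,\Theta_M'(w_N)$ and $\vartheta_m=\Theta_m(w_N)$.

The limits are given by the extended sine, parabolic Airy and Pearcey kernels, the last as in [17] with time reversed:
$$\mathcal K(s,\xi;s',\xi')=\mathcal K^0(s,\xi;s',\xi')-\mathbf 1_{s>s'}\frac{e^{-(\xi-\xi')^2/2(s-s')}}{\sqrt{2\pi(s-s')}}.\tag{6}$$
In the bulk,
$$\mathcal K^0=\frac1{2\pi i}\int_{u_0}^{\bar u_0}e^{(s-s')u^2/2-(\xi-\xi')u}\,du .$$
In the other two cases,
$$\mathcal K^0=\frac1{(2\pi i)^2}\int d\zeta\int d\eta\;\frac{e^{F(\zeta)-s'\zeta^2/2-\xi'\zeta}}{e^{F(\eta)-s\eta^2/2-\xi\eta}}\,\frac1{\zeta-\eta}.$$
At an edge $F(\zeta)=\zeta^3/3$, and $\zeta,\eta$ run upwards along the rays $\arg\zeta=\pm\pi/3$ and $\arg\eta=\pm2\pi/3$. At a cusp $F(\zeta)=-\zeta^4/4$, the variable $\zeta$ runs up the imaginary axis, and $\eta$ runs from $\pm\infty e^{i\pi/4}$ through $0$ to $\pm\infty e^{-i\pi/4}$.

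**Theorem 1.** *Assume (2) and one of the three cases above. Take finitely many indices $m=m(N)$ for which the numbers $N(t_m-t_*)/\kappa^2$ have distinct finite limits $s$. If there is more than one index, assume also that $N\delta^2/\kappa^2\to0$. Then the point processes*
$$\Big\{\frac N\kappa\big(\theta_a(m)-\vartheta_m\big)\Big\}_{a\le N},\qquad \theta_a(m)\in(\theta_0-\pi,\theta_0+\pi],$$
*converge jointly in law to the determinantal process with kernel (6) at the times $s$. All correlation measures converge vaguely.*

*If $A=1$ and $t<4$, the largest eigenangle of $U(M)$ in $(-\pi,\pi]$, rescaled at the right edge, converges to the GUE Tracy–Widom law.*

For $A=1$ the density is positive on its support except at regular edges ($t<4$) and one regular cusp ($t=4$). For $X_m=\sqrt{t/M}H$ with $\operatorname{tr}H^2=1$, assumption (2) asks only that $\|H\|=o(\sqrt M)$, which is automatic if $M\gg N$. For bounded $H$, the condition for several times reads $M\gg N$, $M\gg N^{1/3}$ and $M\gg N^{1/2}$ in the three cases. It says exactly that a microscopic unit of time contains many steps.

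For the model of [1] we use the following assumption.

**(H)** $H$ is unitarily invariant, $\mathbb E\operatorname{tr}H=0$ and $\sup_N\mathbb E\|H\|^4<\infty$. There is a deterministic traceless Hermitian $H^0$ with $\operatorname{tr}(H^0)^2=1$ and $\|H^0\|=O(1)$ such that $\mathbb E\,\mathsf d^2=o(N^{-3/2})$. Here $\mathsf d^2$ is the mean square difference between the ordered eigenvalues of $H$ and $H^0$.

This covers fixed bounded spectra. After centring and rescaling, it also covers the ensembles $e^{-N\operatorname{Tr}V(H)}$ with $V$ real analytic and uniformly convex. Indeed, by [18, Theorem 2.4] the $a$-th eigenvalue is then within $N^{-2/3+\epsilon}\min(a,N+1-a)^{-1/3}$ of its classical location, except with probability $e^{-N^c}$, and $\|H\|$ has Gaussian tails by convexity. Put $\mathsf m_j=\operatorname{tr}(H^0)^j$.

**Theorem 2.** *Assume (H). Let $U=\prod_{m=1}^Me^{i\sqrt{T/M}H_m}$ with independent copies $H_m$ of $H$, and let $M,N\to\infty$ at any relative rate.*

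*(a) Let $T=t$ be fixed. If $\varrho(\theta_0)>0$, the points $N(\theta_a-\theta_0)$ converge in law to the sine process of intensity $\varrho(\theta_0)$. If $t<4$, the largest eigenangle has Tracy–Widom fluctuations about a deterministic centre, on the scale $2^{-1/3}t^{1/2}(4-t)^{1/6}N^{-2/3}$.*

*(b) There are deterministic $t_c$ and $\theta_c(T)$ such that, for $T=t_c+(s+o(1))\,4/\sqrt{3N}$, the points $\frac12 3^{1/4}N^{3/4}(\theta_a-\theta_c(T))$ converge in law to the Pearcey process at time $s$. For such $T$,*
$$t_c=4+\frac4M\Big(1+\mathsf m_3^2-\frac23\mathsf m_4\Big)+O(M^{-3/2}),\qquad \theta_c(T)=\pi+\frac{2\mathsf m_3(1+o(1))}{3\sqrt M}+O(M^{-3/2}).\tag{7}$$
*If the spectrum of $H^0$ is symmetric, then $\theta_c=\pi$.*

## 3 The character method

At finite $N$ the multiplicative role of the $S$-transform is played by normalized characters. Let $\Lambda=\{-\frac{N-1}2,\dots,\frac{N-1}2\}$ and $\mathbb L=\Lambda+\mathbb Z$. Throughout, a frequency $p$ corresponds to $u=ip/N$, and a frequency $h$ or $q$ to $v=ih/N$ or $v=iq/N$.

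For a Hermitian $Y$ with eigenvalues $y_a$, put $P_Y(z)=\prod_a2\sin\frac{z-y_a}2$. The interpolant of an entire function $f$ at the $y_a$, in the span of the $e^{ihz}$ with $h\in\Lambda$, is
$$\Pi_Yf(z)=\frac1{2\pi i}\oint f(w)\frac{P_Y(z)}{P_Y(w)}\frac{dw}{2\sin\frac{z-w}2}.\tag{8}$$
The contour surrounds the $y_a$ and no point of $z+2\pi\mathbb Z$. If it also surrounds $z$, one adds $f(z)$ to the right side. Define $\ell_Y$ by $\Pi_Ye^{ip\,\cdot}(z)=\sum_{h\in\Lambda}\ell_Y(p,h)e^{ihz}$. For $A=e^{iY}$ we write $P_A,\Pi_A,\ell_A$. For $Y=0$ we get the Lagrange polynomials
$$\ell_0(p,h)=\frac{D(p)}{(p-h)D'(h)},\qquad D(p)=\prod_{h\in\Lambda}(p-h).$$

A *configuration* is a vector $\lambda\in\mathbb L^\Lambda$. By Weyl's formula,
$$\chi_\lambda(e^{iY})=\frac{\det[e^{i\lambda_hy_a}]}{\det[e^{ihy_a}]}=\det\big[\ell_Y(\lambda_{h'},h)\big]_{h',h\in\Lambda}\tag{9}$$
is either zero or an irreducible character up to sign. The initial configuration $\lambda_h=h$ gives $\chi_\lambda=1$. A *move* changes one coordinate from its current value $h_j$ to a value $p_j\in\mathbb L$. After one move $\chi_\lambda(A)=\ell_A(p,h)$, so
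$$|\ell_A(p,h)|\le|\ell_0(p,h)|\le\frac{(2|p|+N)^{N-1}}{(N-1)!}\le e^{2|p|+N}\qquad(p\in\mathbb L).\tag{10}$$

The ratio $\ell_X/\ell_0$ has the continuation
$$\phi_X(u,v)=\frac{D(q)}{D(p)}\Big(1+(p-q)\sum_{h\in\Lambda}\frac{\ell_X(p,h)}{q-h}\Big).$$
The bracket vanishes for $p\in\Lambda$, so $\phi_X$ is entire. Moreover $\phi_X(u,u)=1$, and $\ell_X(p,h)=\phi_X(u,v)\ell_0(p,h)$ for $q=h\in\Lambda$. Lagrange interpolation of $1/(q-p)$ shows that $\phi_0\equiv1$.

**Lemma 3.** *There are absolute constants $c,C$ with the following property. For every $N$, every traceless $X$ with $\|X\|\le\delta$ and $\operatorname{tr}X^2=\tau$, and every $1\le r\le c/\delta$,*
$$\big|\phi_X(u,v)e^{-N(W_X(u)-W_X(v))}-1\big|\le C\tau r^2\qquad(|u|,|v|\le r).$$

*Proof.* We may assume $\tau>0$. Fix a small absolute constant $c_0\le1$ and a large absolute constant $K\ge240$. By the maximum principle it suffices to take $|v|=Kr$ and $|u|=K^2r$.

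Write $P_X(z)=(2\sin\frac z2)^Ne^{Ng(z)}$, where
$$g(z)=\operatorname{tr}\log\Big(\cos\frac X2-\cot\frac z2\,\sin\frac X2\Big).$$
Since $\operatorname{tr}X=0$, we have $|g|\le\eta:=C_1K^4\tau r^2$ at distance at least $1/(2|u|)$ from $2\pi\mathbb Z$. By (4) we may also assume $|W_X(u)-W_X(v)|\le\eta$. Choose $c$ so that $\eta\le c_0/2$.

Integrating along the ray $vz>0$ gives
$$\phi_X(u,v)=\frac{D(q)}{D(p)}\Big(1+N(u-v)\int_0^{\infty/v}\Pi_Xe^{ip\,\cdot}(z)\,e^{-Nvz}\,dz\Big).\tag{11}$$
Let $\gamma$ be the part of the ray outside the discs of radius $2/|u|$ about $2\pi\mathbb Z$. For complex $|\nu|\le c_0/\eta$ put $\Psi_u(w)=\log(2\sin\frac w2)+\nu g(w)-uw$ and
$$J(\nu)=\frac{D(q)}{D(p)}\frac{N(u-v)}{2\pi i}\int_\gamma dz\oint_{|w|=1/|u|}dw\,\frac{e^{N(\Psi_v(z)-\Psi_u(w))}}{2\sin\frac{z-w}2}.$$
Then $J(1)$ and $J(0)$ are the contributions of $\gamma$ to $\phi_X$ and to $\phi_0$.

On $|z|=2/|u|$, formula (8) gives
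$$|\Pi_0e^{ip\,\cdot}|\le C\,30^N,\qquad |(\Pi_X-\Pi_0)e^{ip\,\cdot}|\le C(3e)^NN\eta e^{2N\eta}\le C\eta\,30^N .$$
These bounds extend to all the discs by the maximum principle and periodicity up to sign. Also $|D(q)/D(p)|\le(2/K)^N$. Hence (11) yields
$$|1-J(0)|\le C4^{-N},\qquad |\phi_X-1-J(1)+J(0)|\le C\eta\,4^{-N}.\tag{12}$$

Next we bound $J(\nu)$. We have $\Psi_u(\zeta/u)=-\log u+\log\zeta-\zeta+O(c_0+K^{-2})$ for $\frac12\le|\zeta|\le2$, and likewise for $v$. On all of $\gamma$ the real part of the perturbation is at most $c_0+\zeta/2K$. The function $\operatorname{Re}(\log\zeta-\zeta)$ has a unique nondegenerate maximum on $(0,\infty)$ and a unique nondegenerate minimum on the unit circle, both at $1$.

Consequently $\Psi_u$ has one critical point $w(u,\nu)$ near $1/u$. Its critical value $\Psi^c(u,\nu)$ is locally holomorphic for $Kr\le|u|\le K^2r$ and $|\nu|\le c_0/\eta$. Deform both contours near $\zeta=1$ so that they pass through the critical points. Each integral gains a factor $N^{-1/2}$, and $|\sin\frac{z-w}2|^{-1}\le C|u|$. Therefore
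$$|J(\nu)|\le C\,\Big|\frac{D(q)}{D(p)}\,e^{N(\Psi^c(v,\nu)-\Psi^c(u,\nu))}\Big|.\tag{13}$$

We have $\partial_u\Psi^c=-w(u,\nu)$ and $w(u,0)=\int_{-1/2}^{1/2}(u-ix)^{-1}dx$. The midpoint rule for $\log|D|$ then shows that the right side of (13) is bounded at $\nu=0$. Put
$$\Delta(\nu)=\Psi^c(v,\nu)-\Psi^c(v,0)-\Psi^c(u,\nu)+\Psi^c(u,0).$$
Then $J(\nu)e^{-N\Delta(\nu)}$ is holomorphic and bounded by $C$ on $|\nu|\le c_0/\eta$. The Schwarz lemma gives
$$|J(1)e^{-N\Delta(1)}-J(0)|\le C\eta .$$
By (5), $w(u,1)-w(u,0)=R_X(u)$, so $\Delta(1)=W_X(u)-W_X(v)$. Combining this with (12),
$$|\phi_Xe^{-N\Delta(1)}-1|\le C\eta+|1-J(0)|\,|e^{-N\Delta(1)}-1|+C\eta\,4^{-N}e^{N\eta}\le C\eta.\qquad\square$$

For $k$ pairs of variables define
$$\Phi_X(\mathbf u,\mathbf v)=\det\Big[\frac{\phi_X(u_i,v_j)e^{-N(W_X(u_i)-W_X(v_j))}}{u_i-v_j}\Big]\Big/\det\Big[\frac1{u_i-v_j}\Big].$$

**Lemma 4.** *On polydiscs of radius $1\le r\le c_k/\delta$, the function $\Phi_X$ is holomorphic and $|\Phi_X-1|\le C_k\tau r^2$. It is symmetric in $\mathbf u$ and in $\mathbf v$ separately. If $u_i=v_j$, these two variables may be deleted.*

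*Suppose that $\lambda$ arises from the initial configuration by $k$ moves $h_j\to p_j$ whose variables lie in such a polydisc. Then, for every fixed unitary $B$,*
$$\mathbb E\,\chi_\lambda(BU_m)=\chi_\lambda(B)\;\Phi_{X_m}(\mathbf u,\mathbf v)\prod_je^{N(W_{X_m}(u_j)-W_{X_m}(v_j))}.\tag{14}$$

*Proof.* Multiply both determinants by $\prod_{i,j}(u_i-v_j)$. The numerator becomes holomorphic and antisymmetric in each set of variables, and the denominator becomes a product of two Vandermonde determinants, up to sign. This proves holomorphy and symmetry. Taking residues at $u_i=v_j$ gives the deletion rule.

On the torus with radii $r,2r,\dots,2kr$ we have $|u_i-v_j|\ge r$, and the denominator has modulus at least $c_kr^{-k}$. Lemma 3 gives the bound there, and the maximum principle gives it inside.

For (14), the deletion rule removes the intermediate positions of any coordinate moved several times. So we may take the $h_j$ distinct and in $\Lambda$. Then $\chi_\lambda(e^{iX})=\det[\phi_X(u_i,v_j)\ell_0(p_i,h_j)]$, which is $\chi_\lambda(1)$ times the multiplier in (14). Finally, Schur's lemma gives $\mathbb E\chi(BU_m)=\chi(B)\chi(e^{iX_m})/\chi(1)$ for irreducible $\chi$, and (14) is trivial if $\chi_\lambda\equiv0$. $\square$

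Now fix observation times $m_1\ge\dots\ge m_k$ from Theorem 1, with repetitions allowed, and let $s_j$ be the corresponding limits. Let $\rho$ be their correlation measure on the $k$-torus. Its Fourier coefficients are
$$\hat\rho(n)=\mathbb E\sum_{a_1,\dots,a_k}\prod_je^{in_j\theta_{a_j}(m_j)},$$
where indices belonging to equal times are distinct.

A *history* is a sequence of moves $j=1,\dots,k$ from the initial configuration in which moves with equal $m_j$ use different coordinates. By (9), multiplying $\chi_\lambda$ by a sum over distinct eigenangles shifts distinct coordinates of $\lambda$ by the corresponding $n_j$, in all possible ways. Start at the latest time and alternate this rule with (14). The result is
$$\hat\rho(n)=\sum_{\substack{\text{histories}\\ p_j-h_j=n_j}}\chi_\lambda(A)\,\Xi(\mathbf u,\mathbf v)\prod_je^{N(\mathcal W_{m_j}(u_j)-\mathcal W_{m_j}(v_j))},\tag{15}$$
where $\lambda$ is the final configuration and
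$$\Xi=\prod_{m\le m_1}\Phi_{X_m}\big((u_j,v_j)_{j:\,m_j\ge m}\big).$$

This formula is available for $|n|=o(N/\delta)$, so we filter out the higher frequencies. Choose half-odd integers $r_N\to\infty$ with $r_N\le N$ and $r_N\delta\to0$. For several times, require also $r_N^2\kappa^2/N\to\infty$, which the extra hypothesis permits. Let $0\le\psi\le1$ be smooth, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. Set
$$\rho^\flat(\theta_1,\dots,\theta_k)=(2\pi)^{-k}\sum_n\hat\rho(n)\prod_j\psi\Big(\frac{n_j}{Nr_N}\Big)e^{-in_j\theta_j}.$$
Let $L$ be a large fixed half-odd integer, and put $e_j(u)=\exp N(\mathcal W_{m_j}(u)-u\theta_j)$. Define linear functionals
$$\mathcal B_{ij}[\varphi]=\frac1{2\pi}\sum_{|p|<LN}\sum_{h\in\Lambda}\ell_A(p,h)\frac{e_i(u)}{e_j(v)}\varphi(u,v),\qquad \mathcal C_{ij}[\varphi]=\frac{\mathbf 1_{m_i>m_j}}{2\pi}\sum_{|p|<r_NN}\frac{e_i(u)}{e_j(u)}\varphi(u,u),$$
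where $p\in\mathbb L$. Both act on the variables $(u_i,v_j)$.

**Proposition 5.** *If $L$ is large enough then, uniformly on the torus,*
$$\rho^\flat=\sum_{\sigma\in S_k}\operatorname{sgn}\sigma\,\Big(\bigotimes_i(\mathcal B_{i\sigma(i)}-\mathcal C_{i\sigma(i)})\Big)[\Xi]+O(e^{-N}).\tag{16}$$

*Proof.* The sum for $\rho^\flat$ contains polynomially many histories, and all positions are $O(r_NN)$. For a configuration put $r=\max_h|\lambda_h|/N$. By (4) and Lemma 4, its multiplier in (14) has modulus at most $\exp(N\tau_m(C-r^2/5))$. By (10), $|\chi_\lambda(A)|\le k!\,e^{kN(1+2r)}$.

The final configuration receives steps of total variance $t+o(1)$. So histories ending with $r>L$ contribute $O(e^{-N})$. The configuration between two distinct times receives variance at least $c\kappa^2/N$. If it has $r>r_N$, the history has weight at most $e^{CN-c\kappa^2r_N^2}$. We may therefore keep only the histories with all $|p_j|<r_NN$ and final $r<L$. On these the cutoff $\psi$ equals $1$. The final restriction amounts to replacing $\ell_A$ in (9) by $\ell(p,h)=\ell_A(p,h)\mathbf 1_{|p|<LN}$.

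All sums are now finite. By linearity it remains to prove the following version of the Eynard–Mehta identity [19], for finitely supported $f_j,g_j$:
$$\sum_{\text{histories}}\det[\ell(\lambda_{h'},h)]\prod_jf_j(p_j)g_j(h_j)=\det\Big[\sum_{p,h}f_i(p)\ell(p,h)g_j(h)-\mathbf 1_{m_i>m_j}\sum_pf_i(p)g_j(p)\Big].$$
Let $\mathsf B,\mathsf C$ be the transposes of the two matrices on the right. Let $\mathsf F,\mathsf G$ have columns $f_j,g_j$, and let $\mathsf e=\operatorname{diag}(\epsilon_j)$. View $\ell$ as a map $\mathbb C^{\mathbb L}\to\mathbb C^\Lambda$ and let $\iota$ be the inclusion in the other direction, so that $\ell\iota=1$.

For each observation time $m$ form $1+\sum_{j:\,m_j=m}\epsilon_jf_jg_j^{\mathsf T}$. The product of these operators, with the latest time on the right, is $\mathsf P=1+\mathsf F(1-\mathsf{eC})^{-1}\mathsf e\mathsf G^{\mathsf T}$. By multilinearity in the columns, the left side of the identity is the coefficient of $\epsilon_1\cdots\epsilon_k$ in
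$$\det(\ell\,\mathsf P\iota)=\det\big(1+(1-\mathsf{eC})^{-1}\mathsf{eB}\big)=\det\big(1+\mathsf e(\mathsf B-\mathsf C)\big).$$
The last step uses that $\mathsf C$ is strictly triangular. That coefficient is $\det(\mathsf B-\mathsf C)$. $\square$

Apart from the factor $\Xi$, formula (16) is a determinant. This factor need not tend to $1$. We will show that the functionals concentrate on $u_i=v_j$, where the deletion rule removes it.

## 4 The microscopic properties of the walk

Put $\theta_j=\vartheta_{m_j}+\kappa\xi_j/N$. Unless stated otherwise, the $\xi_j$ range over a compact set, and all estimates are uniform in them. We evaluate $\mathcal B_{ij}$ on monomials $u^av^b$. Limits are taken at fixed $a,b$. Upper bounds hold uniformly in $a,b$ after division by $(2L^2)^{a+b}$, because all frequency contours used for $\mathcal B_{ij}$ lie in the disc of radius $2L^2$.

### The contours

Consider the limiting phase
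$$S(w)=\frac{(w-\theta_0)^2}{2t}+\int\log\Big(2\sin\frac{w-\alpha}2\Big)d\mu(\alpha),\qquad S'=\frac{\Theta-\theta_0}t .$$
Its real part is symmetric under conjugation. Put $x_0=\operatorname{Re}w_0$. Since $\partial_y\operatorname{Re}S(x_0+iy)=-\operatorname{Im}\Theta/t$, the maximum of $\operatorname{Re}S$ on the line $x_0+i\mathbb R$ is attained only at $w_0$ and $\bar w_0$.

Along the curve $x\mapsto\omega(x+i\epsilon)$, integration by parts gives, locally uniformly as $\epsilon\downarrow0$,
$$\operatorname{Re}\big(S(\omega(x+i\epsilon))-S(w_0)\big)\longrightarrow\frac1t\int_{\theta_0}^x\operatorname{Re}\big(\omega(x)-\omega(x')\big)\,dx'.\tag{17}$$
This is positive for $x\ne\theta_0$, because $\operatorname{Re}\omega$ is strictly increasing on $\mathbb R$. Taking $x=\theta_0\pm2\pi$ shows that $|x_0-\theta_0|<\pi$.

The $z$-contour starts as the segment from $z_-=x_0-iL$ to $z_+=x_0+iL$. The $w$-contour starts as the positively oriented boundary of the band between $\omega(\mathbb R+i\epsilon)$ and its conjugate on the cylinder $\mathbb C/2\pi\mathbb Z$. We represent it in the strip $|\operatorname{Re}w-\theta_0|\le\pi$. It surrounds all the $\alpha_a$.

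We now modify both contours near $w_0$, and symmetrically near $\bar w_0$. There $S-S(w_0)$ vanishes to order $d=2,3,4$ in the three cases. A small disc in the coordinate $(S-S(w_0))^{1/d}$ contains no $\alpha_a$. It splits into $2d$ sectors on which $\operatorname{Re}(S-S(w_0))$ is alternately positive and negative.

Delete the part $|x-\theta_0|<\sigma$ of the curve $\omega(x+i\epsilon)$, choosing first $\sigma$ and then $\epsilon$ small. By (17), the rest of the curve in the strip has $\operatorname{Re}S>\operatorname{Re}S(w_0)$. The expansion $\Theta-\theta_0\sim\text{const}\,(w-w_0)^{d-1}$ identifies the sectors containing its two ends.

- In the bulk they are opposite positive sectors.
- At a cusp they have central directions $\pi/4$ and $3\pi/4$. The vertical line lies in the negative sectors $\pm\pi/2$.
- At an edge they have central directions $0$ and $2\pi/3$. The vertical line lies in the negative sectors $\pm\pi/3$. In this case we join the two conjugate ends in sector $0$ to each other, away from $w_0$.

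Continue every other end inside its sector, finishing with a short straight segment to $w_0$ in the central direction. Reroute the vertical line in the same way. Finally translate the straight segments by $w_N-w_0=o(1)$. In the bulk, $w_N$ denotes the solution of $\Theta_M(w_N)=\vartheta$ near $w_0$.

Off the straight segments we now have
$$\operatorname{Re}S(z)\le\operatorname{Re}S(w_0)-c,\qquad \operatorname{Re}S(w)\ge\operatorname{Re}S(w_0)+c.\tag{18}$$
So the contours meet only at $w_N$ and $\bar w_N$. In the bulk they cross there, and the part of the $z$-contour between these points is inside the $w$-contour. At an edge or a cusp no part is inside, since each half reaches $z_\pm$ without a crossing.

### The double integral

By (4), $\mathcal W_{m_j}(u)\to tu^2/2$ locally uniformly. Let $\hat u_j$ be the inverse of $\mathcal W'_{m_j}$, and put $\mathcal W_j^*(\zeta)=\zeta\hat u_j(\zeta)-\mathcal W_{m_j}(\hat u_j(\zeta))$. These tend to $\zeta/t$ and $\zeta^2/2t$. Define
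$$f(w)=\sum_{|p|<LN}u^ae_i(u)e^{Nuw},\qquad E(z)=\frac N{2\pi}\int_{-L^2}^{L^2}\frac{y^b\,e^{-Nyz}}{e_j(y)}\,dy .$$

For $h\in\Lambda$,
$$\frac1i\int_{z_-}^{z_+}E(z)e^{ihz}dz=\frac1{2\pi i}\int_{-L^2}^{L^2}\frac{y^b}{e_j(y)}\,\frac{e^{N(v-y)z_+}-e^{N(v-y)z_-}}{v-y}\,dy .$$
Keeping the endpoints fixed, move the path to $\operatorname{Im}y=-1$, and then move the path of the second term to $\operatorname{Im}y=1$. The residue is $v^b/e_j(v)$. The horizontal parts are $O(e^{N(C-L/2)})$, and the vertical ends are $O(e^{N(CL^2-tL^4/2)})$.

By (4) and (10), the coefficients of $\Pi_Af$ are $O(e^{CN})$. Here $C$ does not depend on $L$. So for large $L$,
$$\mathcal B_{ij}[u^av^b]=\frac1{2\pi i}\int_{z_-}^{z_+}E(z)\,\Pi_Af(z)\,dz+O(e^{-N}).\tag{19}$$

To evaluate $f$ we use the following consequence of the residue theorem for $\pi\cot\pi(p-\frac{N-1}2)$. Let $r$ be a half-odd integer. For holomorphic $\varphi$,
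$$\sum_{|p|<rN}\varphi(p)-\int_{-rN}^{rN}\varphi(p)\,dp=\int_\partial\varphi(p)\,O\big(e^{-2\pi|\operatorname{Im}p|}\big)\,dp,\tag{20}$$
where $\partial$ is the boundary of $|\operatorname{Re}p|\le rN$, $|\operatorname{Im}p|\le y_0N$, and the density does not depend on $\varphi$.

Apply this to $f$ with $y_0=\pi/t$, and put $\zeta=\theta_i-w$ and $x=|\operatorname{Re}\zeta|$. For large $L$ the vertical sides are negligible, and completing the square on the horizontal sides bounds the boundary term by
$$\big|e^{-N\zeta^2/2t}\big|\exp\Big(-\frac{N(\pi-x)(3\pi+x)}{2t}+o(N)\Big).\tag{21}$$

In the remaining integral, and in $E$, use the broken line through the saddle. For large $L$ its directions are within $\pi/6$ of the original axis. Along it the phase differs from its critical value by $\pm(t/2+o(1))$ times the square of the displacement. Hence
$$f(w)=\sqrt{\frac{2\pi N}t}\,e^{-N\mathcal W_i^*(\theta_i-w)}\Big[\Big(\frac{\theta_0-w}t\Big)^a+o(1)\Big],\qquad E(z)=\sqrt{\frac N{2\pi t}}\,e^{N\mathcal W_j^*(\theta_j-z)}\Big[\Big(\frac{\theta_0-z}t\Big)^b+o(1)\Big].\tag{22}$$
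The first formula holds away from the sides of the strip. By (21), it holds as an upper bound, up to a factor $e^{o(N)}$, on the whole $w$-contour.

Insert (8) into (19). The integrand is $2\pi$-periodic in $w$, so our contour may be used. Put
$$S_j(z)=\mathcal W_j^*(\theta_j-z)+N^{-1}\log P_A(z),\qquad S_j'(z)=G_N(z)-\hat u_j(\theta_j-z)=\frac{\Theta_{m_j}(z)-\theta_j}{t+o(1)}.\tag{23}$$
The function $N^{-1}\log|P_A|$ converges uniformly on the contours, except where the bulk $z$-contour crosses the real axis. There an upper bound suffices, and it follows because $|P_A(x_0+iy)|$ increases with $|y|$.

By (18), the double integral is exponentially small unless both variables lie on the straight segments. Thus
$$\mathcal B_{ij}[u^av^b]=\frac{N/t}{(2\pi i)^2}\iint_{\rm straight}\frac{e^{N(S_j(z)-S_i(w))}}{2\sin\frac{z-w}2}\,\mathcal A(z,w)\,dz\,dw+\frac{N/t}{2\pi i}\int_{\bar w_N}^{w_N}e^{N(S_j-S_i)(z)}\mathcal A(z,z)\,dz+O(e^{-cN}).\tag{24}$$
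Here $\mathcal A$ is the product of the two brackets in (22). The single integral is present only in the bulk.

### The bulk

Let $S_*$ and $\hat u$ correspond to the index $M$ and the angle $\vartheta$, and put $u_N=G_N(w_N)$. Then $S_*'(w_N)=0$ and $\hat u(\vartheta-w_N)=u_N$. Varying the critical value $\mathcal W^*$ to first order gives, even for $|\xi_j|\le N^{1/4}$,
$$N(S_j-S_*)(z)=\xi_j\,\hat u(\vartheta-z)-\tfrac12s_j\,\hat u(\vartheta-z)^2+o(1).$$
After division by $Ne^{(\xi_j-\xi_i)\operatorname{Re}u_N}$, the double integral in (24) is therefore at most
$$C\iint\frac{e^{-cN(x^2+y^2)+CN^{1/4}(|x|+|y|)}}{|x|+|y|}\,dx\,dy=O(N^{-1/2}).$$
In the single integral, let $u=\hat u(\vartheta-z)$ run along the vertical segment between $\bar u_N$ and $u_N$. We obtain
$$N^{-1}\big|\mathcal B_{ij}[u^av^b]\big|\le C(2L^2)^{a+b}e^{(\xi_j-\xi_i)\operatorname{Re}u_N}\qquad(|\xi_i|,|\xi_j|\le N^{1/4}),\tag{25}$$
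and, for bounded $\xi$,
$$N^{-1}\mathcal B_{ij}[u^av^b]\to\frac1{2\pi i}\int_{u_0}^{\bar u_0}u^{a+b}e^{(s_i-s_j)u^2/2-(\xi_i-\xi_j)u}\,du .\tag{26}$$

For $m_i>m_j$, (4) gives $N(\mathcal W_{m_i}-\mathcal W_{m_j})(u)=\frac12(s_i-s_j)u^2+o(1+|u|^2)$ on $|u|\le r_N$. So $N^{-1}\mathcal C_{ij}$ is a Riemann sum with Gaussian tails. It converges to the measure in (26), taken upwards along the whole imaginary axis. The total mass of that measure is the heat kernel in (6).

### Edges and cusps

Here $u_N=G_N(w_N)$ is real. Put $\gamma_j=N(\theta_ju_N-\mathcal W_{m_j}(u_N))$, and multiply $\mathcal B_{ij}$ and $\mathcal C_{ij}$ by $(\kappa/N)e^{\gamma_i-\gamma_j}$. The exponential factors are $e^{O(\kappa^2)}=e^{o(N)}$, and they cancel in each term of (16). Since $\hat u_j(\vartheta_{m_j}-w_N)=u_N$,
$$N(S_j-S_i)(w_N)=\gamma_j-\gamma_i+O(\kappa^2/N).$$

We have $G'(w_0)=-1/t$. So (4) and the definition of $t_*$ give $\Theta'_{m_j}(w_N)=-\kappa^2(s_j+o(1))/Nt$. At a cusp, also $\Theta''_{m_j}(w_N)=O(\kappa^2/N)$. Substituting $z=w_N+t\zeta/\kappa$ in (23) yields
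$$\frac d{d\zeta}NS_j=F'(\zeta)-s_j\zeta-\xi_j+O\Big(\big(o(1)+|\zeta|/\kappa\big)(1+|\zeta|)^{d-1}\Big).$$
If the straight segments are short enough, the rescaled integrand in (24) is bounded by $Ce^{-c|\zeta|^d-c|\eta|^d}/|\zeta-\eta|$, which is integrable. Dominated convergence gives
$$\frac\kappa Ne^{\gamma_i-\gamma_j}\,\mathcal B_{ij}[u^av^b]\to u_0^{a+b}\,\mathcal K^0(s_i,\xi_i;s_j,\xi_j).\tag{27}$$

For $m_i>m_j$, the exponent in the normalized $\mathcal C_{ij}$ is, by (4),
$$\tfrac12\kappa^2(s_i-s_j+o(1))(u-u_N)^2-\kappa(\xi_i-\xi_j)(u-u_N)\qquad(|u|\le2r_N).$$
Apply (20) with $y_0=1$ and move the integral to $\operatorname{Re}u=u_N$. The boundary terms tend to zero even with the weight $e^{|u|^2}$, since they carry a factor $e^{-2\pi N+O(\kappa^2)}$ or $e^{-c\kappa^2r_N^2}$. The substitution $u=u_N+ix/\kappa$ shows that the rest converges to a point mass at $u_0$. Its weight is the heat kernel in (6).

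### The correlation functions

In all three cases the normalized functionals have the following description.

- $\mathcal B_{ij}$ is $O((2L^2)^{a+b})$ on monomials and converges on each of them. By Cauchy's formula, it is integration against a uniformly convergent density on the torus $|u|=|v|=4L^2$.
- $\mathcal C_{ij}$ is integration against a weakly convergent complex measure on $\{u=v,\ |u|\le2r_N\}$. The integral of $e^{c|u|^2}$ against its variation is bounded.
- On entire functions, the limit of $\mathcal B_{ij}-\mathcal C_{ij}$ is a measure on $\{u=v\}$ with total mass $\mathcal K(s_i,\xi_i;s_j,\xi_j)$.

Split $\Xi=\Xi'\Xi''$, where $\Xi'$ contains the steps $m\le m_k$. The other steps have total variance $o(1)$. So by Lemma 4, $|\Xi''-1|\le e^{o(1)r^2}-1$ on the polydisc of radius $r\ge1$.

The factor $\Xi'$ obeys the deletion rule and is at most $e^{Cr^2}$ on that polydisc. It is bounded on the support of every product measure in (16), because the pairs belonging to factors $\mathcal C$ can be deleted.

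By Montel's theorem, every subsequence has a further subsequence along which $\Xi'$ converges to an entire function. By the deletion rule, this function equals $1$ whenever $\mathbf v$ is a permutation of $\mathbf u$. Hence, locally uniformly in $\xi$,
$$(\kappa/N)^k\rho^\flat\to\det\big[\mathcal K(s_i,\xi_i;s_j,\xi_j)\big]_{i,j\le k}.\tag{28}$$

It remains to remove the filter. Let $\varphi$ be a smooth compactly supported function of $\xi$. Then $\int\varphi\rho^\flat=\int\varphi^\flat d\rho$, where $\varphi^\flat$ is the correspondingly filtered test function. At an edge or a cusp, $\kappa\ge cN^{1/4}$, so $\varphi^\flat-\varphi$ is uniformly smaller than any power of $1/N$. The total mass of $\rho$ is at most $N^k$, so the filter has no effect in the limit.

In the bulk $r_N$ may grow slowly, and we need a bound on local moments. Regard $\rho$ as a periodic measure on $\mathbb R^k$. Choose $\Upsilon(\xi)\asymp(1+|\xi|)^{-10k}$ with Fourier transform supported in $[-1,1]$. For example, convolve $(1+|\xi|)^{-10k}$ with a nonnegative Schwartz function having such a Fourier transform.

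For a single time and $k'\le k$ points,
$$\int\prod_{j\le k'}\Upsilon(\xi_j)\,d\rho=\int\prod_{j\le k'}\Upsilon(\xi_j)\,\rho^\flat=O(1).$$
This uses (16) and (25) where all $|\xi_j|\le N^{1/4}$, and the bound $CN^{k'}$ on the $L^1$ norm of $\rho^\flat$ over a period elsewhere. So the sum of $\Upsilon$ over the rescaled points has bounded $k$-th moment at each time. Hölder's inequality extends the displayed bound to several times. Since $|\varphi^\flat-\varphi|\le o(1)\prod_j\Upsilon(\xi_j)$, the filter can again be removed.

Thus all correlation measures converge vaguely. By Hadamard's inequality the limits in (28) are $O(C^kk^{k/2})$ on compact sets. They therefore determine a unique point process, and convergence in law follows.

### The largest eigenangle

Let $A=1$ and $t<4$, and take $k=1$ and $m_1=M$ at the right edge. Shift the straight $z$-segments to the right by $t/\kappa$. On the straight segments we then have $\operatorname{Re}(z-w)\ge t/\kappa$ and $|\arg(z-w)|\le\pi/3$. Also
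$$\partial_{\theta_1}\big(S_1(z)-S_1(w)\big)=-\frac{z-w}{t+o(1)}.$$
Increasing $\xi$ from $0$ therefore gains a factor $e^{-\xi/2}$. By (18) and (21), the other parts of the contours stay exponentially small for $0\le\theta_1-\vartheta_M\le\epsilon_1$, if $\epsilon_1$ is small and fixed. In this range,
$$(\kappa/N)|\rho^\flat|\le Ce^{-\xi/2}+e^{-cN}.$$

If instead $\theta_0$ lies strictly inside the gap, then $w_0$ is regular and $S''(w_0)>0$. Keep the $z$-contour vertical, and join the conjugate ends of the $w$-contour on both sides of $w_0$. Then $\operatorname{Re}(S(z)-S(w))\le-c$ everywhere. So $\rho^\flat=O(e^{-cN})$ near $\theta_0$, and hence on compact parts of the gap.

Test against a smooth majorant of the arc $[\vartheta_M+x\kappa/N,\pi]$ and remove the filter as before. The expected number of eigenangles in this arc is at most $Ce^{-x/2}+o(1)$. Together with convergence to the Airy process, this gives the Tracy–Widom law and completes the proof of Theorem 1. $\square$

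An increment of unitary Brownian motion of duration $\tau$ multiplies $\chi_\lambda$ by $\exp(-\frac\tau{2N}\sum_h(\lambda_h^2-h^2))$. This is (14) with $W(u)=\tau u^2/2$ and $\Phi=1$. The proof therefore applies with $\delta=0$ in (4), and gives the three local limits asked for in [8].

### The critical time and the statistics at $\theta=\pi$

We now prove Theorem 2. For $A=1$ we have $\Theta(w)=w+\frac t2\cot\frac w2$. If $t<4$, the right edge has $\sin^2(w_0/2)=t/4$ and $\Theta''(w_0)=\sqrt{(4-t)/t}$. If $t=4$, the cusp has $w_0=\pi$ and $\Theta'''(\pi)=-\frac12$, so $\kappa=2(N/3)^{1/4}$. These values give the stated scales.

First let $X_m=\varepsilon H^0$ with $\varepsilon=\sqrt{T/M}$. Part (a) is then contained in Theorem 1. Expanding (3) gives
$$\beta(y)=\varepsilon^2y+\varepsilon^3\mathsf m_3(y^2+\tfrac1{12})+\varepsilon^4\mathsf m_4(y^3+\tfrac y6)+O(\varepsilon^5).$$
In the coordinate $u=\frac12\cot\frac w2$, the function $\Theta_M$ is therefore
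$$\Omega(u,T)=\pi-2\arctan2u+T\Big[u+\varepsilon\mathsf m_3\big(u^2+\tfrac1{12}\big)+\varepsilon^2\Big((\mathsf m_4-2)u^3+\big(\tfrac{\mathsf m_4}6-\tfrac14\big)u\Big)+O(\varepsilon^3)\Big].$$

Define $(u_c,t_c)$ near $(0,4)$ by $\Omega_u=\Omega_{uu}=0$. The implicit function theorem applies, since in the limit $\Omega_{uT}=1$, $\Omega_{uuu}=32$ and $\Omega_{uu}=0$ there. The second equation gives $u_c=-\varepsilon\mathsf m_3/4+O(\varepsilon^3)$. The first gives
$$t_c-4+\varepsilon^2\big(\tfrac23\mathsf m_4-1-\mathsf m_3^2\big)=O(\varepsilon^3).$$
With $\theta_c(T)=\Omega(u_c,T)$, this proves (7). For a symmetric spectrum $\Omega-\pi$ is odd in $u$, so $\theta_c=\pi$.

If $T-t_c=O(N^{-1/2})$, the inflection point $w_N$ moves by $O(N^{-1/2})$ from its position at $t_c$. Then $\Theta_M'(w_N)=-(T-t_c)(\frac14+o(1))$ and $\vartheta_M=\theta_c(T)+O(N^{-1})$. So $t_M-t_*=(T-t_c)(1+o(1))$, and Theorem 1 gives (b).

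For random spectra, condition on the eigenvalues of the $H_m$, and let $X_m$ have the spectrum of $\varepsilon(H_m-\operatorname{tr}H_m)$. The fourth moment bound gives $\delta\to0$ in probability. The removed phase $\varepsilon\sum_m\operatorname{tr}H_m$ is centred, with variance at most $T\,\mathbb E\,\mathsf d^2=o(N^{-3/2})$.

As a function of one eigenvalue $x$ of $X$, the summand in $\beta(y)$ has derivative $1+O(|x|)$ for bounded $y$. Both $X_m$ and $\varepsilon H^0$ are traceless, so their functions $\beta$ differ by $O(\varepsilon^2\mathsf d_m(1+\mathsf d_m))$ on compact sets. By (3), so do their functions $R$.

Summing over $m$ shows that $t_M$, $w_N$, $\vartheta_M$ and $\Theta_M'(w_N)$ differ from their deterministic values by $o(N^{-3/4})$ in probability. This is negligible at edges and at the cusp. In the bulk the removed phase is absorbed in $\vartheta$. Applying Theorem 1 conditionally, along almost surely convergent subsequences, completes the proof. $\square$

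Formula (7) tells us when the second moment alone governs the critical region. Take $T=4$ and centre the eigenangles at $\pi$.

- If $M\gg N^{3/2}$, or if $\mathsf m_3=0$ and $M\gg N^{1/2}$, the limit is the Pearcey process at time $0$.
- If $M\asymp N^{3/2}$ and $\mathsf m_3N^{3/4}/\sqrt M\to x$, it is that process translated by $3^{-3/4}x$.
- If the spectrum of $H^0$ is symmetric, $M\asymp N^{1/2}$ and $(2\mathsf m_4-3)\sqrt N/M\to x$, it is the Pearcey process at time $x/\sqrt3$. This shift occurs even for Gaussian generators.

For $x\neq0$ these limits differ from the first one. Indeed, at time $s$ the number of Pearcey points in $[-y,y]$ is $\frac{3\sqrt3}{4\pi}y^{4/3}+\frac{\sqrt3}{2\pi}sy^{2/3}+O(\log y)$ as $y\to\infty$ [20]. This determines $s$ and excludes invariance under any translation. Both thresholds are therefore sharp.

## 5 Discussion

For small invariant steps, the universality found in [1] persists down to the eigenvalue spacing, however slowly the number of factors grows. The predicted $N^{-3/4}$ regime is the Pearcey process. Higher moments of the generator affect it only by shifting the critical angle and the critical time.

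Several questions remain. The steps must be small in operator norm, so heavy-tailed generators with slowly growing $M$ are not covered, even when their variance is finite. In time we have proved convergence of finite-dimensional distributions, not tightness of paths. We have also not treated edges or cusps at which $w_0$ touches the spectrum of $A$. Finally, the character method relies on unitary invariance, and generators with independent non-Gaussian entries would need another argument.
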